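\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\KFAC}{\texttt{KFAC}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
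\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bDelta}{\mathbf{\Delta}}\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\Fs}{\mathbf{F}_\star}\newcommand{\Gs}{\mathbf{G}_\star}
\newcommand{\Gbar}{\overline{\mathbf{G}}_+}
\newcommand{\Sx}{\mathbf{\Sigma}_{\mathbf{x}}}
\newcommand{\Se}{\mathbf{\Sigma}_{\varepsilon}}

\title{A Short Proof of Condition-Number-Free Feature Learning\\ under Layer-wise Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer-wise preconditioners multiply the gradient of each weight matrix on the left and on the right. \citet{zhang2025} showed that one such method, a stylized \KFAC{}, learns a linear representation at a local rate that involves no condition number. We give a short proof of this theorem. We evaluate the true representation on the \emph{null space} of the updated one, which orthonormalization does not change. The contraction then follows from one matrix identity and the textbook bound on singular values of a Gaussian matrix. We obtain the same contraction factor and statistical error, and the basin of attraction grows from $0.01/(\kappa(\Sx)\kappa(\Fs))$ to $0.01/\sqrt{\kappa(\Sx)}$, which is optimal up to a constant. The original proof uses a sample-size condition on the output dimension that its printed statement omits. We keep this condition, and show that the statement is false without it.
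\end{abstract}

\section{Introduction}

Kronecker-Factored optimizers such as \KFAC{} \citep{martens2015} and \texttt{Shampoo} \citep{gupta2018} are usually motivated as cheap substitutes for second-order methods. \citet{zhang2025} offered a statistical motivation instead. Their main theorem (Theorem~3.6 there) concerns a two-layer linear network trained on anisotropic Gaussian inputs. Near the solution, a stylized \KFAC{} step of size $\eta$ shrinks the distance to the true feature space by a factor $1-0.9\eta$, up to statistical error, however ill-conditioned the problem is.

Their proof follows a template that is standard in representation learning \citep{collins2021,vaswani2024,zhang2024}. One bounds the part of the updated representation that lies outside the true feature space, and then bounds how much orthonormalization can inflate it. In \citet{zhang2025}, the second step takes an expansion of a Gram matrix, estimates of its cross terms, and a numerical lemma to remove a square root. Yet orthonormalization does not move the learned subspace at all. This suggests a first question:
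\begin{quote}
\centering
\textit{Can the contraction be proved without analyzing orthonormalization?}
\end{quote}
The intermediate estimates also bring their own hypotheses. As a result, the condition number of the output layer, though absent from the rate, reappears in the basin of attraction. We therefore also ask:
\begin{quote}
\centering
\textit{Which hypotheses does the contraction need?}
\end{quote}

\paragraph{Contributions.}
\begin{itemize}
\item We derive the one-step recursion from a single identity (Lemma~\ref{lem:null}), in which no orthonormalization factor appears. Its noise term is conditionally Gaussian, so we need no self-normalized martingale bound either. The only result we quote is Theorem~\ref{thm:gauss}, on the extreme singular values of a Gaussian matrix.
\item The same argument proves the guarantee with explicit constants and on a larger basin, which does not depend on the conditioning of the output layer (Theorem~\ref{thm:main}).
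\item We show that this basin is optimal up to a constant. We also show that the output-dimension condition, which the original proof uses and the original statement omits, cannot be dropped (Proposition~\ref{prop:lower}).
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and identifies the ideas we borrow.

\paragraph{Notation.} Matrices and vectors are in bold. We write $\|\cdot\|$ for the operator norm, $\kappa(\cdot)$ for the condition number, and $\bD^\dagger$ for the pseudoinverse. If $\bD$ has full column rank, then $\bD^\dagger=(\bD^\top\bD)^{-1}\bD^\top$ and $\|\bD^\dagger\|=1/\smin(\bD)$. We apply $\smin$ only to tall or square matrices, for which $\smin(\bB\bD)\ge\smin(\bB)\smin(\bD)$ and $\smin(\bB+\bD)\ge\smin(\bB)-\|\bD\|$. The symbols $\lesssim$, $\gtrsim$ and $\mathcal{O}(1)$ hide universal constants.

\section{The Kronecker-Factored Update}\label{sec:setup}

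We work in the setting of \citet[Section~3.1]{zhang2025}. Samples are i.i.d.\ copies of
\[
\mathbf{y}=\Fs\Gs\mathbf{x}+\boldsymbol{\varepsilon},\qquad
\mathbf{x}\sim\normal(\mathbf{0},\Sx),\quad
\boldsymbol{\varepsilon}\sim\normal(\mathbf{0},\Se)\ \text{independent of }\mathbf{x}.
\]
Here $\Sx\succ\mathbf{0}$, the representation $\Gs\in\R^{k\times d_x}$ has orthonormal rows, and the head $\Fs\in\R^{d_y\times k}$ has rank $k$. Set
\[
\sigma_\varepsilon^2\triangleq\lmax(\Se),\qquad
s\triangleq\smin(\Fs),\qquad
\sbar^2\triangleq\frac{\sigma_\varepsilon^2}{s^2\lmin(\Sx)}.
\]

\begin{definition}[Subspace Distance]
For $\bG\in\R^{k\times d_x}$ with orthonormal rows, let $\dist(\bG,\Gs)\triangleq\|\bG(\bI-\Gs^\top\Gs)\|$.
\end{definition}

Throughout, $\bG$ is the current row-orthonormal iterate, $\nu\triangleq\dist(\bG,\Gs)$, and $\bC\triangleq\Gs\bG^\top$. Since $\bC$ is square and $\|\bC\|\le1$, the distance is symmetric:
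\begin{equation}\label{eq:sym}
\nu^2=\|\bI-\bC^\top\bC\|=1-\smin(\bC)^2=\|\bI-\bC\bC^\top\|=\|\Gs(\bI-\bG^\top\bG)\|^2.
\end{equation}

One round uses two independent fresh batches of $n$ samples, so we may treat $\bG$ as fixed. We stack samples as rows, so that $\bY_j^\top=\Fs\Gs\bX_j^\top+\bE_j^\top$ for $j=1,2$. The parameters are those of the original theorem: head step size $\eta_{\bF}=1$, no damping ($\lambda_{\bG}=0$), and representation step size $\eta=\eta_{\bG}\in[0,1]$.

\paragraph{Head Step.} A unit preconditioned step on the head is least squares on the features $\bZ\triangleq\bX_1\bG^\top$. It returns
\begin{equation}\label{eq:head}
\bF=\bY_1^\top(\bZ^\dagger)^\top=\Fs\bA+\bW,\qquad
\bA\triangleq\Gs\bX_1^\top(\bZ^\dagger)^\top,\quad
\bW\triangleq\bE_1^\top(\bZ^\dagger)^\top.
\end{equation}

\paragraph{Representation Step.} On the second batch, the squared loss has gradient $\frac1n\bF^\top(\bF\bG\bX_2^\top-\bY_2^\top)\bX_2$ in $\bG$. Stylized \KFAC{} multiplies it by $(\bF^\top\bF)^{-1}$ on the left and by $(\frac1n\bX_2^\top\bX_2)^{-1}$ on the right. A step of size $\eta$ gives
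\begin{equation}\label{eq:rep}
\Gbar=(1-\eta)\bG+\eta\bF^\dagger(\Fs\Gs+\bN),\qquad
\bN\triangleq\bE_2^\top(\bX_2^\dagger)^\top.
\end{equation}
The next iterate $\bG_+$ is obtained by orthonormalizing the rows of $\Gbar$.

\section{Feature Learning via the Null Space of the Update}\label{sec:main}

Theorem~3.6 of \citet{zhang2025} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\dist(\bG_+,\Gs)\le(1-0.9\eta)\,\nu+\mathcal{O}(1)\,\eta\,\sbar\sqrt{\frac{d_x+\log(1/\delta)}{n}},
\end{equation}
under the hypotheses
\begin{equation}\label{eq:printed}
\nu\le\frac{0.01}{\kappa(\Sx)\kappa(\Fs)},\qquad
n\gtrsim\max\{1,\sbar^2\}\big(d_x+\log(1/\delta)\big).
\end{equation}
Its proof also assumes $n\gtrsim\sbar^2d_y$, in the lemma that bounds $\smin(\bF)$ from below (Lemma~B.5 there). This follows from \eqref{eq:printed} when $d_y\lesssim d_x+\log(1/\delta)$. In general it is a separate condition, and part~(a) below shows that no proof can avoid it.

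\begin{proposition}\label{prop:lower}
Let $k=1$, $d_x=2$ and $\eta=1/2$, and fix $\nu\in(0,0.01]$. In each of the following regimes there are instances with $\dist(\bG,\Gs)=\nu$ for which $\mathbb{P}[\dist(\bG_+,\Gs)\ge0.6\nu]\to1$ as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\kappa(\Sx)=\kappa(\Fs)=1$, $\sbar>0$ is any fixed number, and $d_y=\lceil n/\sbar^2\rceil$;
\item[(b)] $\sbar=0$, $d_y=1$, and $\nu\le6/\sqrt{\kappa(\Sx)}$.
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:lower}. For fixed $\delta$, the right side of \eqref{eq:goal} tends to $0.55\nu$, so \eqref{eq:goal} fails in both regimes. In regime~(a) it fails even though \eqref{eq:printed} holds for all large $n$. The theorem must therefore be read with the condition $n\gtrsim\sbar^2d_y$ from its proof.

\paragraph{The Null-Space Identity.} By \eqref{eq:sym}, the subspace distance is the norm of $\Gs$ on the null space of the iterate. The matrices $\Gbar$ and $\bG_+$ have the same null space, and on it we may subtract any left multiple of $\Gbar$ from $\Gs$ for free. We subtract $\bC\Gbar$. By \eqref{eq:rep},
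\begin{equation}\label{eq:identity}
\Gs-\bC\Gbar=(1-\eta)\,\Gs(\bI-\bG^\top\bG)+\eta\,\bDelta\Gs-\eta\,\bC\bF^\dagger\bN,
\qquad \bDelta\triangleq\bI-\bC\bF^\dagger\Fs.
\end{equation}

\begin{lemma}\label{lem:null}
Let $\bP$ be the orthogonal projector onto $\ker\Gbar$, and let $\nu_+\triangleq\|\Gs\bP\|$. Then
\[
\nu_+\le(1-\eta)\,\nu+\eta\,\|\bDelta\|\,\nu_++\eta\,\|\bF^\dagger\bN\|.
\]
If $\nu_+<1$, then $\Gbar$ has rank $k$ and $\dist(\bG_+,\Gs)=\nu_+$.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:identity} on the right by $\bP$. The left side becomes $\Gs\bP$. Taking norms, with \eqref{eq:sym} and $\|\bC\|\le1$, gives the inequality. If $\nu_+<1$, then $\ker\Gbar$ meets the row space of $\Gs$ only in $\mathbf{0}$, because $\Gs$ is an isometry on that $k$-dimensional space. So $\Gbar$ has rank $k$ and $\bP=\bI-\bG_+^\top\bG_+$. Now apply \eqref{eq:sym} to $\bG_+$.
\end{proof}

It remains only to check that $\|\bDelta\|\le0.1$ and to bound the conditionally Gaussian matrix $\bF^\dagger\bN$. We do this in Appendix~\ref{app:main}, and obtain the following.

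\begin{theorem}\label{thm:main}
Let $\eta\in[0,1]$, $\delta\in(0,1)$ and $t\triangleq\sqrt{2\log(8/\delta)}$. Suppose that
\[
\dist(\bG,\Gs)\le\frac{0.01}{\sqrt{\kappa(\Sx)}},\qquad
\sqrt n\ge\max\{2,100\,\sbar\}\big(\sqrt{d_x}+t\big),\qquad
\sqrt n\ge100\,\sbar\sqrt{d_y}.
\]
Then, with probability at least $1-\delta$, the round \eqref{eq:head}--\eqref{eq:rep} is well defined and
\[
\dist(\bG_+,\Gs)\le(1-0.9\eta)\,\dist(\bG,\Gs)+5\,\eta\,\sbar\,\frac{\sqrt{d_x}+t}{\sqrt n}.
\]
\end{theorem}

We have $(\sqrt{d_x}+t)^2\le11(d_x+\log(1/\delta))$ and $\sqrt{\kappa(\Sx)}\le\kappa(\Sx)\kappa(\Fs)$. Hence Theorem~\ref{thm:main} gives \eqref{eq:goal} under \eqref{eq:printed} and $n\gtrsim\sbar^2d_y$, which covers every case that the original proof covers. For $d_y\lesssim d_x+\log(1/\delta)$ it gives the statement exactly as printed. As in the original, $d_y$ does not enter the error term. By Proposition~\ref{prop:lower}, the first and third hypotheses are optimal up to constants.

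\section{Discussion}

Working on the null space of the update removes orthonormalization from the analysis of stylized \KFAC{}. It also shows why the conditioning of the head is irrelevant even to the basin of attraction. The true head enters the recursion through $\bF^\dagger\Fs$, which in the noiseless case equals $\bA^{-1}$ whatever $\Fs$ is. Lemma~\ref{lem:null} is deterministic, but our noise bounds use the Gaussian model in which the theorem is stated. We do not treat the subgaussian and multi-task extensions that \citet{zhang2025} outline, or their separate results on single-index models.

{\small
\begin{thebibliography}{99}
\bibitem[Collins et al.(2021)]{collins2021}
L.~Collins, H.~Hassani, A.~Mokhtari, and S.~Shakkottai. Exploiting shared representations for personalized federated learning. \emph{ICML}, 2021.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

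\bibitem[Gupta et al.(2018)]{gupta2018}
V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. \emph{ICML}, 2018.

\bibitem[Hardt(2014)]{hardt2014}
M.~Hardt. Understanding alternating minimization for matrix completion. \emph{FOCS}, 2014. arXiv:1312.0925.

\bibitem[Hardt and Price(2014)]{hardtprice2014}
M.~Hardt and E.~Price. The noisy power method: A meta algorithm with applications. \emph{NeurIPS}, 2014. arXiv:1311.2495.

\bibitem[Jia et al.(2023)]{jia2023}
X.~Jia, H.~Wang, J.~Peng, X.~Feng, and D.~Meng. Preconditioning matters: Fast global convergence of non-convex matrix factorization via scaled gradient descent. \emph{NeurIPS}, 2023.

\bibitem[Liu et al.(2025)]{liu2025}
Z.~Liu, Z.~Han, Y.~Tang, S.~Tang, and Y.~Wang. Efficient over-parameterized matrix sensing from noisy measurements via alternating preconditioned gradient descent. arXiv:2502.00463, 2025.

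\bibitem[Martens and Grosse(2015)]{martens2015}
J.~Martens and R.~Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. \emph{ICML}, 2015.

\bibitem[Tong et al.(2021)]{tong2021}
T.~Tong, C.~Ma, and Y.~Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{JMLR}, 2021. arXiv:2005.08898.

\bibitem[Vaswani(2024)]{vaswani2024}
N.~Vaswani. Efficient federated low rank matrix recovery via alternating GD and minimization: A simple proof. \emph{IEEE Trans.\ Inform.\ Theory}, 2024. arXiv:2306.17782.

\bibitem[Vershynin(2012)]{vershynin2012}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012. arXiv:1011.3027.

\bibitem[Wedin(1972)]{wedin1972}
P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.

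\bibitem[Zhang et al.(2024)]{zhang2024}
T.~T. Zhang, L.~F. Toso, J.~Anderson, and N.~Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. \emph{ICLR}, 2024. arXiv:2308.04428.

\bibitem[Zhang et al.(2025)]{zhang2025}
T.~T. Zhang, B.~Moniri, A.~Nagwekar, F.~Rahman, A.~Xue, H.~Hassani, and N.~Matni. On the concurrence of layer-wise preconditioning methods and provable feature learning. \emph{ICML}, 2025. Numbering follows arXiv:2502.01763.
\end{thebibliography}
}

\appendix

\section{Extended Background and Related Work}\label{app:related}

\paragraph{Linear Representation Learning.} The algorithm, the guarantee \eqref{eq:goal}, and the closed forms \eqref{eq:head}--\eqref{eq:rep} are taken from \citet{zhang2025}, whose proof is the only earlier one we know. It adapts the analysis of \citet{zhang2024}, who precondition on the right only and whose sample-size conditions do include $d_y$. The comparison of the fitted head with $\Fs\Gs\bG^\top$, which we use in \eqref{eq:AC}, appears in both papers and in \citet{collins2021}. \citet{vaswani2024} gives a simplified proof for the unpreconditioned method with isotropic measurements. That proof still bounds the orthonormalization factor, through the norm of the gradient, and its rate and basin depend on a condition number.

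\paragraph{Subspace Perturbation.} Bounding an angle by multiplying a residual with a complementary projector is the classical device behind $\sin\Theta$ theorems \citep{wedin1972}. \citet{hardt2014} and \citet{hardtprice2014} avoid the QR factor in noisy subspace iteration by tracking the tangent of the largest principal angle, which does not depend on the basis. Lemma~\ref{lem:null} draws on both ideas. What we add is the residual \eqref{eq:identity}, which yields a recursion for the sine itself at every step size in $[0,1]$, together with the cancellation of $\Fs$ in \eqref{eq:Delta}.

\paragraph{Preconditioned Matrix Factorization.} Preconditioning one factor by the inverse Gram matrix of the other is known to remove condition numbers in low-rank estimation \citep{tong2021}. Alternating versions are studied by \citet{jia2023} and \citet{liu2025}. These works use different observation models, and we do not rely on them.

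\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\bG=(1,0)$ and $\Gs=(c,\nu)$ with $c=\sqrt{1-\nu^2}$. All limits are in probability as $n\to\infty$. It suffices to show that $\bF^\dagger\bN\to\mathbf{0}$ and $\bF^\dagger\Fs\to b$ for some $b\in[0,1/2]$. Indeed, \eqref{eq:rep} then gives $2\Gbar\to\bG+b\Gs$, so
\[
\dist(\bG_+,\Gs)\to\frac{\nu}{\|\bG+b\Gs\|}\ge\frac{\nu}{1+b}\ge\frac{2\nu}{3}.
\]
By the law of large numbers, the scalar $\bA$ in \eqref{eq:head} tends to $\Gs\Sx\bG^\top/(\bG\Sx\bG^\top)$.

\paragraph{Regime (a).} Take $\Sx=\bI_2$, $\Se=\sbar^2\bI_{d_y}$, and $\Fs$ a unit vector. Then $\bA\to c$ and $\|\bZ\|^2/n\to1$. Also $\bW=\sbar\,\mathbf{g}/\|\bZ\|$ with $\mathbf{g}\sim\normal(\mathbf{0},\bI_{d_y})$. Since $\sbar^2d_y/n\to1$, we get $\|\bW\|^2\to1$ and $\Fs^\top\bW\to0$. Hence $\|\bF\|^2\to c^2+1$ and
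\[
\bF^\dagger\Fs=\frac{\bF^\top\Fs}{\|\bF\|^2}\to\frac{c}{c^2+1}\le\frac12.
\]
Given $\bF$ and $\bX_2$, the row $\bF^\dagger\bN$ is a centered Gaussian in $\R^2$ with covariance $\sbar^2\|\bF\|^{-2}(\bX_2^\top\bX_2)^{-1}\to\mathbf{0}$. So $\bF^\dagger\bN\to\mathbf{0}$.

\paragraph{Regime (b).} Take $\Fs=1$, no noise, $m=2/\nu$, and $\Sx=\left[\begin{smallmatrix}1&m\\ m&2m^2\end{smallmatrix}\right]$. Then $\kappa(\Sx)\le(\operatorname{tr}\Sx)^2/\det\Sx\le9m^2$, so $\nu\le6/\sqrt{\kappa(\Sx)}$. Here $\bN=\mathbf{0}$ and $\bF=\bA\to c+m\nu=c+2$. Thus $\bF^\dagger\Fs\to1/(c+2)\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\rho\triangleq\sbar(\sqrt{d_x}+t)/\sqrt n$, so that $\rho\le0.01$ by hypothesis.

\subsubsection*{Bounding the noise terms}

We use four events, each failing with probability at most $2e^{-t^2/2}=\delta/4$. Since $\sqrt{d_x}+t\le\sqrt n/2$, Theorem~\ref{thm:gauss} applied to $\bX_j\Sx^{-1/2}$ gives the first two:
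\begin{equation}\label{eq:X}
\tfrac12\sqrt{n\lmin(\Sx)}\le\smin(\bX_j)\le\|\bX_j\|\le\tfrac32\sqrt{n\lmax(\Sx)},\qquad j=1,2.
\end{equation}
Each $\bX_j$ has full column rank almost surely, and $\smin(\bZ)\ge\smin(\bX_1)$. The other two events come from Lemma~\ref{lem:ls}. Apply it to $\bE_1$ given $\bX_1$, with $(\bB,\bD)=(\bI_{d_y},\bZ)$. Then apply it to $\bE_2$ given $\bX_2$ and the first batch, with $(\bB,\bD)=(\bF^\dagger,\bX_2)$. On all four events, using \eqref{eq:X} and $k\le d_x$,
\begin{equation}\label{eq:noise}
\|\bW\|\le2s\,\sbar\,\frac{\sqrt{d_y}+\sqrt k+t}{\sqrt n}\le0.04\,s,\qquad
\|\bF^\dagger\bN\|\le2s\|\bF^\dagger\|\,\sbar\,\frac{\sqrt k+\sqrt{d_x}+t}{\sqrt n}\le4s\|\bF^\dagger\|\,\rho.
\end{equation}
The rest of the proof is deterministic.

\subsubsection*{Bounding $\bDelta$}

Since $\bG\bX_1^\top(\bZ^\dagger)^\top=(\bZ^\dagger\bZ)^\top=\bI$, equations \eqref{eq:sym} and \eqref{eq:X} give
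\begin{equation}\label{eq:AC}
\|\bA-\bC\|=\|\Gs(\bI-\bG^\top\bG)\bX_1^\top(\bZ^\dagger)^\top\|\le3\nu\sqrt{\kappa(\Sx)}\le0.03.
\end{equation}
As $\smin(\bC)=\sqrt{1-\nu^2}\ge0.99$, it follows that
\[
\smin(\bA)\ge0.96,\qquad \smin(\bF)\ge0.96\,s-\|\bW\|\ge0.9\,s.
\]
In particular, $\bF^\top\bF$ is invertible and $\bF^\dagger\bF=\bI$. Substituting $\Fs\bA=\bF-\bW$ from \eqref{eq:head},
\begin{equation}\label{eq:Delta}
\bDelta\bA=\bA-\bC+\bC\bF^\dagger\bW,\qquad\text{so}\qquad
\|\bDelta\|\le\frac{0.03+0.04/0.9}{0.96}<0.1.
\end{equation}

\subsubsection*{Completing the bound}

By \eqref{eq:noise}, $\|\bF^\dagger\bN\|\le4\rho/0.9\le4.5\rho$. Lemma~\ref{lem:null} now gives
\[
(1-0.1\eta)\,\nu_+\le(1-\eta)\,\nu+4.5\,\eta\rho.
\]
Since $1-\eta\le(1-0.1\eta)(1-0.9\eta)$ and $1-0.1\eta\ge0.9$, we conclude that
\[
\nu_+\le(1-0.9\eta)\,\nu+5\,\eta\rho.
\]
The right side is at most $0.06<1$. By the last part of Lemma~\ref{lem:null}, $\bG_+$ is well defined and $\dist(\bG_+,\Gs)=\nu_+$. \qed

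\section{Auxiliary Results}

\subsection{Singular Values of a Gaussian Matrix}

The following standard bound is in \citet[Theorem~II.13]{davidson2001} and \citet[Corollary~5.35]{vershynin2012}.

\begin{theorem}\label{thm:gauss}
Let $\bGamma\in\R^{p\times q}$, $p\ge q$, have i.i.d.\ $\normal(0,1)$ entries, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$,
\[
\sqrt p-\sqrt q-t\le\smin(\bGamma)\le\|\bGamma\|\le\sqrt p+\sqrt q+t.
\]
\end{theorem}
By transposition, the upper bound also holds when $p<q$.

\subsection{Least-Squares Noise}

\begin{lemma}\label{lem:ls}
Let $\bE\in\R^{n\times d_y}$ have i.i.d.\ $\normal(\mathbf{0},\Se)$ rows, and let $t\ge0$. Fix $\bB\in\R^{p\times d_y}$, and fix $\bD\in\R^{n\times q}$ of full column rank. With probability at least $1-2e^{-t^2/2}$,
\[
\|\bB\bE^\top(\bD^\dagger)^\top\|\le\frac{\sigma_\varepsilon\|\bB\|}{\smin(\bD)}\big(\sqrt p+\sqrt q+t\big).
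\]
\end{lemma}

\begin{proof}
The matrix is a centered Gaussian whose $(a,b)$ and $(a',b')$ entries have covariance $(\bB\Se\bB^\top)_{aa'}\,((\bD^\top\bD)^{-1})_{bb'}$. It therefore has the law of $(\bB\Se\bB^\top)^{1/2}\,\bGamma\,(\bD^\top\bD)^{-1/2}$, where $\bGamma\in\R^{p\times q}$ has i.i.d.\ $\normal(0,1)$ entries. Apply Theorem~\ref{thm:gauss}.
\end{proof}

\end{document}
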